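# On Approaching the Global Solution of $k$-Means with Constantly Many Memberships per Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft $k$-Means can be solved globally, but its global solutions may spread almost every point over all $k$ clusters. Hard $k$-Means has no polynomial-time approximation scheme unless P = NP. We show that a constant amount of softness removes this barrier. For every fixed $\varepsilon>0$, and for arbitrary data, dimension and $k$, a randomized polynomial-time algorithm finds $k$ prototypes and soft memberships whose squared error is at most $1+\varepsilon$ times the optimal $k$-Means cost. Each point belongs to only $\mathrm{poly}(1/\varepsilon)$ clusters, and on average the prototypes stay near the points that use them. The main tool is an exact identity: merging the clusters of a fuzzy partition along a determinantal random forest turns its fractional $k$-Means cost into a regularized Soft $k$-Means error, with no loss in expectation. We also obtain an additive guarantee against soft competitors, and prove that $\varepsilon=0$ is NP-hard.

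## I. Introduction

Given data $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, the $k$-Means problem asks for
$$\mathrm{OPT}_k=\min_{F\in\mathbb R^{d\times k},\ G\in\{0,1\}^{n\times k},\ G\mathbf 1=\mathbf 1}\|X-FG^\top\|_F^2 .$$
When $k$ and $d$ are part of the input, approximating this value within some constant larger than one is NP-hard [3]. Soft $k$-Means [2] allows fractional memberships:
$$\min_{F,\ G\ge0,\ G\mathbf 1=\mathbf 1}\|X-FG^\top\|_F^2. \tag{1}$$

Nie, Chen, Wang and Li [1] solved Problem (1) in closed form. They project the data onto the principal affine subspace of dimension $k-1$ and enclose the projections in a large regular simplex. The result hardly resembles a clustering. Every membership is at most $2/k$, and the prototypes are at least $k-1$ times as far from the mean as any projected point. The same authors proposed a volume penalty to pull the prototypes in, and proved that their algorithm for the penalized model is a descent method.

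Choosing another global solution does not restore sparsity. For points in general position in $\mathbb R^{k-1}$, the optimum of (1) is zero. Each column of an optimal $G$ is then a nonzero affine function of the data, so it has at most $k-1$ zeros. Thus all but $k(k-1)$ points belong to every cluster.

This raises the question of **how much softness is needed to make $k$-Means tractable**. We prove that the amount depends only on the desired accuracy.

**Contributions.**

- We reach error $(1+\varepsilon)\mathrm{OPT}_k$ in polynomial time with $k$ prototypes and $\mathrm{poly}(1/\varepsilon)$ memberships per point. Nothing is assumed about $X$, $d$ or $k$ (Theorem 1).
- We give a lossless rounding identity for fuzzy partitions (Theorem 2).
- For data in the unit ball, we compete up to additive error with every soft solution whose prototypes lie in that ball. We use $k$ prototypes whose norms are bounded independently of $k$ (Theorem 4).
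- We show that reaching $\mathrm{OPT}_k$ itself with boundedly many memberships per point is NP-hard (Theorem 5).

**Organization.** Section II places the results among earlier ones. Section III presents the algorithm and Section IV analyzes it. Section V treats soft competitors and lower bounds, and Section VI concludes. The remaining proofs are in the Appendix.

## II. Prior Work

### A. Approximating $k$-Means

Local search gives a constant ratio [4], and the constant is still being improved [5], [6]. Approximation schemes are known for fixed $k$ [7], for fixed $d$ [8], [9], and for stable instances [10]. For arbitrary instances, the established way to reach ratio $1+\varepsilon$ is to open more centers, and $O(k\log(1/\varepsilon))$ suffice [11]. We keep $k$ prototypes and relax the assignment instead.

### B. Sparse and Local Dictionaries

The regularized objective used below is that of K-Deep Simplex [12], where it is optimized by alternating minimization. The approximation schemes for sparse dictionary learning in [13] take time exponential in the dictionary size. Bhaskara and Tai [14] obtain additive error in polynomial time under a bound on the coefficients. Their dictionary grows by a factor polynomial in that bound, the sparsity and $1/\varepsilon$.

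### C. Tools

The formula for the expected projection under determinantal sampling (Lemma 1) is known; see Dereziński, Khanna and Mahoney [15]. Our effective size of a fuzzy partition is the trace that appears in the Peng–Wei relaxation [17]. Allowing a constant number of extra centers and then removing them follows Li and Svensson [18], and we remove them using [10]. Lemma 2 is Maurey's sampling argument [19]. The tensoring in Theorem 5 is a standard device from coding theory [22].

## III. Notations and Algorithm

### A. Notations

A *fuzzy partition* is a nonnegative matrix $G$ with $n$ rows, each summing to one. Its $i$th row, written as a column vector, is $g_i$, and $D_G=\mathrm{diag}(G^\top\mathbf 1)$. For prototypes $F=[f_1,f_2,\dots]$, define the *error* and the *spread* by
$$\mathcal E(F,G)=\|X-FG^\top\|_F^2,\qquad \mathcal S(F,G)=\sum_{i,j}g_{ij}\|x_i-f_j\|^2 .$$
The bias–variance decomposition gives
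$$\mathcal S-\mathcal E=\sum_{i,j}g_{ij}\|f_j-Fg_i\|^2\ge0. \tag{2}$$
Hence $\mathcal J_\gamma=(1-\gamma)\mathcal E+\gamma\mathcal S$ is nondecreasing in $\gamma\in[0,1]$. Minimizing $\mathcal J_0$ is Problem (1), and minimizing $\mathcal J_1$ is $k$-Means. For a hard partition, every $\mathcal J_\gamma$ equals the $k$-Means cost.

For a nonnegative vector $a$, let $\tau(a)=\|a\|_2^2/\|a\|_1$, with $\tau(0)=0$. The *effective size* $\tau(G)$ is the sum of $\tau$ over the columns of $G$. For a hard partition it is the number of nonempty clusters.

We assume $k\le n$ and rational data, and treat standard linear algebra as exact. Constants in $O(\cdot)$ are absolute, and $\delta>0$ is below a sufficiently small absolute constant. The symbol $\preceq$ denotes the semidefinite order.

### B. Algorithm

**Algorithm 1.** *Input:* $X$, $k$, $\delta$. Set $\gamma=\delta^{12}/8$, $\kappa=\lceil\delta^{-14}\rceil$ and $s=\lceil2/\gamma\rceil$.

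1. If $k>\kappa$, repeat the following $\lceil8/\delta\rceil$ times.
   - Solve the $k$-Means linear program for $k-\kappa$ centers, and thin its solution to a fuzzy partition $A$ (Theorem 3).
   - Merge the columns of $A$ along a random forest to obtain $G$ (Theorem 2).
   - Let $F=XG\big((1-\gamma)G^\top G+\gamma D_G\big)^{-1}$, the minimizer of $\mathcal J_\gamma(\cdot,G)$. Store $(F,G)$ if $G$ has at most $k$ columns.
2. Store the optimal one-cluster solution. For each $k'\ge2$ with $k-\kappa<k'\le k$, run the algorithm of Lemma 5 with $\alpha=\delta/(2\kappa)$, stopping it at its time bound. Store any $k'$-clustering it returns.
3. Select the stored pair $(F,G)$ with the least $\mathcal J_\gamma$.
4. Keeping $F$, replace each row of $G$ by the probability vector with entries in $\frac1s\mathbb Z$ that contributes least to $\mathcal J_{1/s}$.

**Remark 1.** For fixed $\delta$, every step takes polynomial time. Step 4 examines at most $k^s$ vectors per row. The exponents are not optimized, and the algorithm is not proposed for practical use.

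## IV. Main Theory

### A. Our Results

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are an integer $s=O(\varepsilon^{-12})$ and a randomized polynomial-time algorithm with the following guarantee. Given any $X$ and $k$, it returns at most $k$ prototypes $F$ and a fuzzy partition $G$ with entries in $\frac1s\mathbb Z$. With probability at least $2/3$,*
$$\mathcal J_{1/s}(F,G)\le(1+\varepsilon)\,\mathrm{OPT}_k .$$
*In particular, each point belongs to at most $s$ clusters, and on this event*
$$\|X-FG^\top\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}_k,\qquad \sum_{i,j}g_{ij}\|x_i-f_j\|^2\le(1+\varepsilon)\,s\,\mathrm{OPT}_k .$$

**Remark 2.** The spread bound keeps the prototypes near their points. It also implies that assigning each point to its nearest prototype is a constant-factor solution of hard $k$-Means.

The proof rests on the following identity.

**Theorem 2 (Lossless merging).** *Let $A$ be a fuzzy partition with $N$ columns, all nonzero, and let $0<\gamma<1$. One can sample in polynomial time a partition of the columns into $K$ groups with the following property. If $G$ is obtained by summing the columns in each group, then*
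$$\mathbb E\,\min_F\mathcal J_\gamma(F,G)=\min_C\mathcal S(C,A),$$
$$\mathbb EK=(1-\gamma)\tau(A)+\gamma N,\qquad \mathrm{Var}\,K\le N-\mathbb EK .$$

*Proof.* Write $D=D_A$ and $M=(1-\gamma)A^\top A+\gamma D$, which is positive definite. Put $C_*=XAM^{-1}$. Completing the square gives
$$\mathcal J_\gamma(C,A)=\|X\|_F^2-\|C_*M^{1/2}\|_F^2+\|(C-C_*)M^{1/2}\|_F^2. \tag{3}$$

Since $A\mathbf 1=\mathbf 1$, the matrix $D-A^\top A$ is the Laplacian of the graph on the columns with edge weights $(A^\top A)_{jl}\ge0$. Therefore
$$D-M=\sum_{j<l}b_{jl}b_{jl}^\top,\qquad b_{jl}=\sqrt{(1-\gamma)(A^\top A)_{jl}}\;(e_j-e_l).$$

Apply Lemma 1 to the vectors $M^{-1/2}b_{jl}$, for which $I+T=M^{-1/2}DM^{-1/2}$. The sampled vectors are linearly independent, so the sampled edges form a forest. Its components are our groups. If $\Pi$ is the projection onto the span of the sampled vectors, then
$$K=N-\mathrm{Tr}\,\Pi,\qquad \mathbb E(I-\Pi)=M^{1/2}D^{-1}M^{1/2}.$$
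Thus $\mathbb EK=\mathrm{Tr}(D^{-1}M)=(1-\gamma)\tau(A)+\gamma N$. The variance bound holds because $N-K$ is distributed as a sum of independent Bernoulli variables.

Choosing prototypes for $G$ is the same as choosing a matrix $C$ that is constant on each group, and the two have the same $\mathcal J_\gamma$. Constancy means $Cb_{jl}=0$ on every sampled edge, that is, $CM^{1/2}\Pi=0$. Minimizing (3) under this constraint gives
$$\min_F\mathcal J_\gamma(F,G)=\|X\|_F^2-\|C_*M^{1/2}(I-\Pi)\|_F^2 .$$
The expectation of the right side is
$$\|X\|_F^2-\mathrm{Tr}(C_*MD^{-1}MC_*^\top)=\|X\|_F^2-\mathrm{Tr}(XAD^{-1}A^\top X^\top).$$
By (3) with $\gamma=1$, this equals $\min_C\mathcal S(C,A)$. ∎

A solution of the $k$-Means linear program has effective size at most $k$, but it may have far more than $k$ columns. To use Theorem 2 with a constant $\gamma$, we must reduce $N$. We must also push the effective size below $k$, to pay for the remaining surplus of columns. The next theorem does both, with one parameter $m$ governing the surplus and the saving.

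**Theorem 3 (Thinning).** *For fixed $\delta$, one can compute in polynomial time a nonrandom integer $m\ge1$ and a random fuzzy partition $A$ with $N$ nonzero columns such that*
$$\mathbb E\,\min_C\mathcal S(C,A)\le(1+O(\delta))\,\mathrm{OPT}_k$$
*and, with probability $1-O(\delta^2)$,*
$$\tau(A)\le k+1-\delta m/2,\qquad N\le k+\delta^{-11}m. \tag{4}$$

### B. Proof of Theorem 1

We first show that, with probability at least $2/3$, Algorithm 1 stores a pair with
$$\mathcal J_\gamma\le(1+O(\delta))\,\mathrm{OPT}_k. \tag{5}$$
Let $k'\ge1$ be the least integer such that $\mathrm{OPT}_{j-1}\le(1+\alpha)\mathrm{OPT}_j$ for all $k'<j\le k$. Note that $(1+\alpha)^\kappa\le1+\delta$.

*Case 1: $k'>k-\kappa$.* Then $\mathrm{OPT}_{k'}\le(1+\delta)\mathrm{OPT}_k$. Either $k'=1$, or $\mathrm{OPT}_{k'-1}>(1+\alpha)\mathrm{OPT}_{k'}$ and Lemma 5 applies. In both cases Step 2 yields (5).

*Case 2: $k'\le k_0:=k-\kappa$.* Then $\mathrm{OPT}_{k_0}\le(1+\delta)\mathrm{OPT}_k$. Consider one trial of Step 1. By Theorems 2 and 3, $\mathbb E\mathcal J_\gamma\le(1+O(\delta))\mathrm{OPT}_k$. By Markov's inequality, $\mathcal J_\gamma\le(1+\delta)\mathbb E\mathcal J_\gamma$ with probability at least $\delta/2$.

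It remains to bound the number of prototypes. Condition on an $A$ that satisfies (4) with $k_0$ in place of $k$. Theorem 2 gives
$$\Delta:=k_0+1-\mathbb EK\ \ge\ (1-\gamma)\frac{\delta m}2-\gamma\delta^{-11}m\ \ge\ \frac{\delta m}4,$$
$$\mathrm{Var}\,K\le\delta^{-11}m+\Delta\le5\delta^{-12}\Delta .$$
If $K>k$, then $K-\mathbb EK\ge\Delta+\kappa$. By Chebyshev's inequality,
$$\Pr(K>k)\le\frac{5\delta^{-12}\Delta}{(\Delta+\kappa)^2}\le\frac{5\delta^{-12}}{4\kappa}\le2\delta^2 .$$
Each trial therefore stores a pair satisfying (5) with probability at least $\delta/2-O(\delta^2)\ge\delta/4$. All trials fail with probability at most $e^{-2}<1/3$.

Finally, let $G'$ be the random rounding of Lemma 2, applied to the selected pair. Then
$$\mathbb E\,\mathcal J_{1/s}(F,G')=\Big(1-\frac1s\Big)\mathcal J_{1/s}(F,G)+\frac1s\mathcal S(F,G)\le\mathcal J_{2/s}(F,G)\le\mathcal J_\gamma(F,G).$$
The objective is a sum over rows, so Step 4 does at least as well as this expectation. Taking $\delta$ to be a small constant multiple of $\varepsilon$ completes the proof. ∎

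## V. Discussions

### A. Competing with Soft Solutions

Theorem 1 competes with the best hard clustering. A soft solution can do much better, even with its prototypes inside the convex hull of the data, as in archetypal analysis [23]. Up to additive error, we can compete with all such solutions too.

**Theorem 4 (Bounded prototypes).** *For every $\varepsilon\in(0,1)$ there are a constant $R=R(\varepsilon)$ and a randomized polynomial-time algorithm with the following guarantee. Suppose all $\|x_i\|\le1$, and let $\mathcal E_*$ be the optimum of (1) under the constraints $\|f_j\|\le1$. The algorithm returns at most $k$ prototypes of norm at most $R$ and a fuzzy partition with at most $R$ nonzeros per row. With probability at least $2/3$,*
$$\|X-FG^\top\|_F^2\le\mathcal E_*+\varepsilon n .$$

In the solution of [1], both the norms of the prototypes and the number of memberships grow linearly with $k$. Here both are independent of $k$, $d$ and $n$.

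### B. Both Relaxations Are Necessary

By [3], Theorem 1 cannot hold with $s=1$ for small $\varepsilon$ unless NP = RP. The factor $1+\varepsilon$ cannot be replaced by a factor below one: for $n$ orthonormal points, every rank-$k$ factorization has error at least $n-k=\mathrm{OPT}_k$. The remaining case is a factor of exactly one.

**Theorem 5 (Hardness at $\varepsilon=0$).** *For every fixed $s$, it is NP-hard to find at most $k$ prototypes and a fuzzy partition with at most $s$ nonzeros per row whose error is at most $\mathrm{OPT}_k$.*

Without the sparsity requirement, the algorithm of [1] solves this task.

## VI. Conclusion

The optimal $k$-Means cost can be approached in polynomial time, with no extra prototypes, once each point may be shared among constantly many clusters. Our guarantees concern objective values, and we make no claim about recovering planted memberships. We leave open the best dependence of $s$ on $\varepsilon$, including whether $s$ must grow at all as $\varepsilon\to0$.

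## Appendix

### A. Theorems

#### Proof of Theorem 3

Write $\mathrm{OPT}=\mathrm{OPT}_k$.

**Step 1: the linear program.** Take as candidate centers $c_j$ the means of all multisets of $t=\lceil1/\delta\rceil$ data points. The mean of $t$ independent uniform samples from a cluster has expected cost $1+1/t$ times that of its centroid [20]. Hence the program
$$\min\sum_{i,j}z_{ij}\|x_i-c_j\|^2\quad\text{s.t.}\quad\sum_jz_{ij}=1,\quad0\le z_{ij}\le y_j,\quad\sum_jy_j\le k$$
has value at most $(1+\delta)\mathrm{OPT}$.

Solve it. Let $z^j$ be the $j$th column and $\mu_j=\|z^j\|_1$, and discard the columns with $\mu_j=0$. Move each $c_j$ to $Xz^j/\mu_j$, which can only lower the cost. Call the resulting cost $\Lambda$.

**Step 2: a reference partition.** For a hard partition $\mathcal H$ and a cell $h\in\mathcal H$, let $\bar x_h$ be its centroid and $\mu_{jh}=\sum_{i\in h}z_{ij}$. Define
$$\Omega(\mathcal H)=\sum_{j,h}\frac{\mu_{jh}^2}{\mu_j|h|}=\mathrm{Tr}(W\Pi_{\mathcal H}),\qquad W=\sum_j\frac{z^j(z^j)^\top}{\mu_j},$$
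where $\Pi_{\mathcal H}$ projects onto the span of the cell indicators. The matrix $W$ is positive semidefinite and doubly stochastic, so $0\preceq W\preceq I$. We construct $\mathcal H$ and an integer $r\ge0$ with
$$|\mathcal H|=k-r,\qquad\mathrm{cost}(\mathcal H)=O(\mathrm{OPT}),\qquad k-\Omega(\mathcal H)\le3r+2. \tag{6}$$

This is trivial for $k=1$. Otherwise start from a constant-factor solution $\mathcal H_0$ [4], splitting cells if needed so that there are exactly $k$. For $h\in\mathcal H_0$ put
$$\varphi_h=\frac1{|h|}\sum_{h'\ne h}\sum_j\frac{\mu_{jh}\mu_{jh'}}{\mu_j}\in[0,1].$$
Then $\sum_h\varphi_h=k-\Omega(\mathcal H_0)$. Let $\nu(h)$ be the other cell whose centroid is nearest to $\bar x_h$, at distance $d_h$, with ties broken by a fixed order on unordered pairs. We have
$$\sum_h\varphi_h|h|d_h^2\le\sum_{j,h,h'}\frac{\mu_{jh}\mu_{jh'}}{\mu_j}\|\bar x_h-\bar x_{h'}\|^2\le4\sum_{j,h}\mu_{jh}\|\bar x_h-c_j\|^2\le8\big(\mathrm{cost}(\mathcal H_0)+\Lambda\big).$$

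The pairs $\{h,\nu(h)\}$ form a forest, since the last pair of a cycle in the distance order is chosen by neither endpoint. Two-color this forest. One color class has total $\varphi$-weight at least $r:=\lfloor(k-\Omega(\mathcal H_0))/2\rfloor$. Choose the $r$ cells of that class with the smallest values $|h|d_h^2$. Since $\varphi_h\le1$, these values sum to at most $\sum_h\varphi_h|h|d_h^2=O(\mathrm{OPT})$.

Merge each chosen cell $h$ into $\nu(h)$, which has the other color. The cost grows by at most this sum. The projection loses $r$ dimensions, so $\Omega$ drops by at most $r$. This proves (6). Set $m=r+1$.

**Step 3: absorbing near copies of cells.** From now on, cells belong to $\mathcal H$. For each column define
$$t_j=\sum_h\frac{\mu_{jh}}{|h|},\qquad o_j=\sum_h\frac{\mu_{jh}}{\mu_j}\cdot\frac{\mu_{jh}}{|h|},\qquad\sigma_j=\max(y_j,t_j).$$
The number $o_j$ is an average of the ratios $\mu_{jh}/|h|$, so $o_j\le\min(y_j,t_j)$. Also $\sum_jt_j=k-r$ and $\sum_jo_j=\Omega(\mathcal H)$. By (6), $\sum_j(\sigma_j-o_j)\le6m$.

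Call $j$ a *copy* if $o_j\ge(1-\delta)\sigma_j$, and *free* otherwise. Then
$$\sum_{j\text{ free}}\sigma_j\le6m/\delta. \tag{7}$$

For a copy $j$, let $h=h(j)$ maximize $\mu_{jh}/|h|$. This ratio lies in $[(1-\delta)\sigma_j,\sigma_j]$. Since $t_j\le\sigma_j$, the ratio of every other cell is at most $\delta\sigma_j$. With $\pi=\mu_{jh}/\mu_j$ we obtain $1-\delta\le\pi+(1-\pi)\delta$, that is, $(1-\delta)\pi\ge1-2\delta$. Moreover,
$$(1-\delta)\frac{z_{ij}}{\mu_j}\le\frac{(1-\delta)\sigma_j}{\mu_{jh}}\le\frac1{|h|}.$$

So the restriction of $(1-\delta)z^j/\mu_j$ to $h$ has mass at least $1-2\delta$. It is dominated both by the distribution $z^j/\mu_j$ and by the uniform distribution on $h$. Let $v_j$ and $v_h$ be the variances of the data under these two distributions. Two applications of Lemma 3 give
$$\|c_j-\bar x_h\|^2\le8\delta(v_j+v_h).$$
Since $\pi\ge1/2$, the copies of $h$ have total mass $\sum\mu_j\le2|h|$. Consequently
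$$\sum_{j\text{ copy}}\mu_j\|c_j-\bar x_{h(j)}\|^2\le8\delta\big(\Lambda+2\,\mathrm{cost}(\mathcal H)\big)=O(\delta)\,\mathrm{OPT}. \tag{8}$$

Now form the fuzzy partition with columns
$$a^h=\delta\mathbf 1_h+(1-\delta)\sum_{j\text{ copy},\ h(j)=h}z^j\quad(h\in\mathcal H),\qquad b^j=(1-\delta)z^j\quad(j\text{ free}),$$
and give them the prototypes $\bar x_h$ and $c_j$. Each $c_j$ is the mean of its column, so (6) and (8) bound the spread by $(1+O(\delta))\mathrm{OPT}$. By Lemma 4,
$$\sum_h\tau(a^h)+\sum_{j\text{ free}}(1-\delta)y_j\le\delta(k-r)+(1-\delta)k=k-\delta r. \tag{9}$$

**Step 4: sampling the free columns.** All sums over $j$ below are over free columns. Put $p_j=\min(1,\delta^{-8}\sigma_j)$. Independently, let $\xi_j=1/p_j$ with probability $p_j$, and $\xi_j=0$ otherwise. Define $\zeta_i=\sum_j(\xi_j-1)b^j_i$. Since $b^j_i\le\sigma_j$,
$$\mathbb E\zeta_i^2\le\sum_{j:\,p_j<1}\frac{(b_i^j)^2}{p_j}\le\delta^8\sum_jb^j_i\le\delta^8. \tag{10}$$

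Let $h_i$ be the cell containing $i$. Modify row $i$ as follows.

- If $|\zeta_i|\le\delta/2$, replace each $b^j_i$ by $\xi_jb^j_i$, and put $\rho_i=-\zeta_i$.
- Otherwise, replace each $b^j_i$ by zero, and put $\rho_i=\sum_jb^j_i\in[0,1]$.

In both cases add $\rho_i$ to $a_i^{h_i}$. That entry was at least $\delta$, so it remains at least $\delta/2$, and the row still sums to one. Deleting the zero columns gives $A$.

The expected spread of the free columns does not increase. By (10), $\mathbb E\max(\rho_i,0)\le\delta/2+4\delta^6\le\delta$. The added entries therefore cost at most $\delta\,\mathrm{cost}(\mathcal H)$ in expectation. This proves the spread bound.

By (7), the expected number of surviving free columns is at most $6\delta^{-9}m$. Markov's inequality gives the bound on $N$.

**Step 5: the effective size.** A modified free column has $\tau\le\xi_j(1-\delta)y_j$.

For a cell $h$, apply Lemma 4 with $a=a^h$ and with $\rho$ restricted to $h$. In the notation of that lemma, $w\ge\delta|h|$, $w+u\ge\delta|h|/2$ and $\tau(a)\le1$. The coefficients $\lambda_i=(2a_i-\tau(a))/w$, for $i\in h$, are nonrandom and satisfy $|\lambda_i|\le2/(\delta|h|)$. Also
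$$\|(u/w)a\|^2=u^2\tau(a)/w\le\|\rho\|^2/\delta .$$
The remainder term in Lemma 4 is thus at most $8\|\rho\|^2/(\delta^2|h|)$.

In both cases of Step 4 we have $\rho_i^2\le4\zeta_i^2/\delta^2$ and $|\rho_i+\zeta_i|\le6\zeta_i^2/\delta^2$. Hence
$$\tau(a^h+\rho)\le\tau(a^h)-\sum_{i\in h}\lambda_i\zeta_i+\frac{44}{\delta^4|h|}\sum_{i\in h}\zeta_i^2 .$$
Summing over all columns and using (9), we get $\tau(A)\le k-\delta r+U+V$, where
$$U=\sum_j(\xi_j-1)\Big((1-\delta)y_j-\sum_i\lambda_ib^j_i\Big),\qquad V=\frac{44}{\delta^4}\sum_i\frac{\zeta_i^2}{|h_i|}.$$

The coefficient of $\xi_j-1$ in $U$ has absolute value at most $y_j+2t_j/\delta\le3\sigma_j/\delta$. By independence, (7) and (10),
$$\mathbb EU^2\le9\delta^6\sum_j\sigma_j\le54\,\delta^5m,\qquad\mathbb EV\le44\,\delta^4\sum_jt_j\le264\,\delta^3m .$$
With probability $1-O(\delta^2)$, both $U$ and $V$ are at most $\delta m/4$. Since $r=m-1$, this gives $\tau(A)\le k+1-\delta m/2$. ∎

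#### Proof of Theorem 4

Let $\delta$ be a small constant multiple of $\varepsilon^2$. If $k<16\delta^{-3}$, use the global solution of (1) from [1], whose prototypes can be taken within distance $2(k-1)$ of the mean. Now assume $k\ge16\delta^{-3}$. Since $\mathcal E_*\le n$, it suffices to achieve expected error $\mathcal E_*+O(\sqrt\delta)n$. Markov's inequality and $O(1/\varepsilon)$ repetitions then give the claim.

**Step 1: a semidefinite relaxation.** Put $t=\lceil1/\delta\rceil$. Minimize $\mathrm{Tr}\,X(I-P)X^\top$ over symmetric matrices $P$ with
$$0\preceq P\preceq I,\qquad\mathrm{Tr}\,P\le(1-\delta)k,\qquad\max_i\sum_l|P_{il}|\le2^t .$$

To bound the value, take a pair attaining $\mathcal E_*$. Delete its $\lceil\delta k\rceil$ lightest membership columns and any zero columns, together with their prototypes, and call the remainder $(F,G)$. The deleted mass is at most $2\delta n$. So $Y=FG^\top$ satisfies $\|X-Y\|_F\le\sqrt{\mathcal E_*}+\sqrt{2\delta n}$.

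The matrix $W=GD_G^{-1}G^\top$ is positive semidefinite and nonnegative. Its row sums are at most one and its rank is at most $(1-\delta)k$. Hence $P_*=I-(I-W)^t$ is feasible. Since $z(1-z)^t\le\delta$ on $[0,1]$,
$$\mathrm{Tr}\,Y(I-P_*)Y^\top\le\delta\|FD_G^{1/2}\|_F^2\le\delta n .$$
By the triangle inequality, $P_*$ has value at most $\mathcal E_*+O(\sqrt\delta)n$. Solving the program to additive accuracy $\delta n$ gives a feasible $P$ with the same bound.

**Step 2: sampling.** Let $\theta_0(z)=(1-\delta)z^2/(z+\delta)$, so that $z-2\delta\le\theta_0(z)\le(1-\delta)z$ on $[0,1]$. We can write $\theta_0/(1-\theta_0)=z^2\psi(z)^2$ with $\psi$ continuous and positive on $[0,1]$. Approximating $\psi$ uniformly gives a polynomial $p$, depending only on $\delta$, with
$$(1-\delta)z^2\psi^2\le p^2\le z^2\psi^2 .$$
Then $\theta=p^2/(1+p^2)$ satisfies $z-3\delta\le\theta(z)\le z$, and $p(z)^2\le z/\delta$.

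Let $q_1,\dots,q_n$ be the columns of $Q=p(P)$. They satisfy $\|q_a\|^2\le1/\delta$ and $\sum_a\|q_a\|^2\le k/\delta$. The row-sum constraint gives $\|q_a\|_1\le B$ for a constant $B=B(\delta)$.

Sample a set $\mathcal A$ by Lemma 1 from the vectors $v_a=(q_a,\frac\delta2\|q_a\|e_a)\in\mathbb R^{2n}$. Their Gram matrix is $Q^2$ plus a positive semidefinite matrix of trace at most $\delta k/4$. The function $z/(1+z)$ is increasing and 1-Lipschitz, so
$$\mathbb E|\mathcal A|\le\mathrm{Tr}\,\theta(P)+\delta k/4\le(1-3\delta/4)k .$$
By Chebyshev's inequality, $|\mathcal A|\le(1-\delta/2)k$ except with probability at most $16/(\delta^2k)\le\delta$. In the exceptional case we output the single prototype $0$, whose error is at most $n$.

By least squares, find vectors $\beta_a\in\mathbb R^d$ minimizing
$$\Phi=\Big\|X-\sum_{a\in\mathcal A}\beta_aq_a^\top\Big\|_F^2+\frac{\delta^2}4\sum_{a\in\mathcal A}\|q_a\|^2\|\beta_a\|^2 .$$
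The minimum is the sum, over the rows $x\in\mathbb R^n$ of $X$, of the squared distance from $(x,0)$ to the sampled span. In particular $\Phi\le n$.

By Lemma 1 and the ridge regression formula, the expectation of one such squared distance is
$$\min_{b\in\mathbb R^n}\Big(\Big\|(x,0)-\sum_ab_av_a\Big\|^2+\|b\|^2\Big)\le(1+\delta)\,x^\top(I+Q^2)^{-1}x .$$
Since $(I+Q^2)^{-1}\preceq I-P+3\delta I$, we obtain $\mathbb E\Phi\le\mathcal E_*+O(\sqrt\delta)n$.

**Step 3: bounding the coefficients.** Let $\ell_i=\sum_{a\in\mathcal A}|Q_{ia}|\,\|\beta_a\|$. Zero vectors are never sampled, and Lemma 1 gives $\mathbb E\sum_{a\in\mathcal A}\|q_a\|^{-2}\le2n$. By Cauchy–Schwarz and $\Phi\le n$,
$$\mathbb E\sum_i\ell_i\le B\,\mathbb E\sum_{a\in\mathcal A}\|\beta_a\|\le3Bn/\delta .$$

Reconstruct each point with $\ell_i>L:=B/\delta^2$ as $0$. This adds at most $3\delta n$ to the expected error. Every other reconstruction is a signed combination of the unit vectors $\beta_a/\|\beta_a\|$, for $\beta_a\ne0$, with total absolute weight at most $L$.

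**Step 4: convex combinations.** Split these unit vectors into as few groups as possible of size at most $g=\lceil4/\delta\rceil$. Append to each group the negative of its sum. The negative of each original vector is now a sum of at most $g$ members of its group. So every reconstruction is a nonnegative combination of total weight at most $gL$.

Multiply all the vectors by $gL$, and add the origin to receive the unused weight. This gives at most $(1-\delta/2)k+\delta k/4+2\le k$ prototypes, each of norm at most $g^2L$. Finally, apply Lemma 2 with $s=\lceil g^4L^2/\delta\rceil$. By (2), this adds at most $\delta n$ to the expected error. ∎

#### Proof of Theorem 5

For some $\eta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic [21]. We may assume the graph is connected: delete isolated vertices, join the components by bridges, and halve $\eta$. Let it have $m$ edges.

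Index the coordinates of $\mathbb R^{6m}$ by an edge together with a proper coloring of its two endpoints. Let $V_0$ be the subspace in which, at each vertex, all incident edges induce the same marginal on the three colors.

If the graph is 3-colorable, the six permutations of a proper coloring give six indicator vectors in $V_0$ that partition the coordinates.

In the other case, take a nonzero nonnegative vector in $V_0$. By connectivity, all edges carry the same positive mass. An edge with only one nonzero coordinate forces single, distinct colors at its endpoints. So one coloring is proper on all such edges, and there are at most $(1-\eta)m$ of them. The vector therefore has at least $(1+\eta)m$ nonzero entries.

Choose a constant $t$ with $(1+\eta)^t>s$. Put $V=V_0^{\otimes t}$, $n=(6m)^t$ and $k=6^t$, and let $X$ be the orthogonal projection onto $V$. If $\Pi_G$ projects onto the column space of $G$, then
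$$\mathcal E(F,G)\ge\dim V-\mathrm{Tr}(X\Pi_G)\ge\dim V-k .$$
Equality requires $G$ to have $k$ linearly independent columns, all in $V$.

In the colorable case, tensor products of the six indicators attain equality, so $\mathrm{OPT}_k=\dim V-k$.

In the other case, every nonzero nonnegative vector in $V$ has at least $((1+\eta)m)^t>sn/k$ nonzero entries. This follows by induction on $t$, since a nonzero fiber meets at least $(1+\eta)m$ nonzero slices. Equality would thus force more than $sn$ nonzeros in $G$. So testing whether the returned error equals $\dim V-k$ distinguishes the two cases. ∎

### B. Technical Lemmas

**Lemma 1 (Determinantal sampling [15], [16]).** *Given vectors $v_1,\dots,v_m$, let $T=\sum_av_av_a^\top$. Let $\Gamma(\mathcal A)$ be the Gram determinant of $(v_a)_{a\in\mathcal A}$, with $\Gamma(\emptyset)=1$. A set $\mathcal A$ with $\Pr(\mathcal A)=\Gamma(\mathcal A)/\det(I+T)$ can be sampled in polynomial time. It has the following properties.*

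- *The sampled vectors are linearly independent, and the projection $\Pi$ onto their span satisfies $\mathbb E(I-\Pi)=(I+T)^{-1}$.*
- *$|\mathcal A|$ is distributed as a sum of independent Bernoulli variables.*
- *$\Pr(a\in\mathcal A)\le\|v_a\|^2$.*

*Proof.* The sampler is given in [16]. By Cauchy–Binet, $\sum_{\mathcal A}z^{|\mathcal A|}\Gamma(\mathcal A)=\det(I+zT)$. This gives the normalization. Factoring over the eigenvalues of $T$ gives the law of $|\mathcal A|$. Dependent sets have $\Gamma(\mathcal A)=0$.

Appending a vector $x$ multiplies $\Gamma(\mathcal A)$ by $x^\top(I-\Pi)x\le\|x\|^2$. This proves the last claim. It also shows that
$$\mathbb E\,x^\top(I-\Pi)x=\frac{\det(I+T+xx^\top)-\det(I+T)}{\det(I+T)}=x^\top(I+T)^{-1}x .\qquad∎$$

**Lemma 2 ([19]).** *Let row $i$ of $G'$ be the empirical distribution of $s$ independent samples from $g_i$. Then $\mathbb E\,\mathcal E(F,G')=\mathcal J_{1/s}(F,G)$ and $\mathbb E\,\mathcal S(F,G')=\mathcal S(F,G)$.*

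*Proof.* The spread is linear in $G$. The vector $Fg_i'$ has mean $Fg_i$ and variance $\frac1s\sum_jg_{ij}\|f_j-Fg_i\|^2$. Now use (2). ∎

**Lemma 3.** *Let $P$ and $Q$ be probability distributions on the data with $P\ge(1-u)Q$, where $0\le u<1$. Then the squared distance between their means is at most $\frac u{1-u}$ times the variance of $P$.*

*Proof.* Let $f=dQ/dP\le1/(1-u)$. The difference of the means is $\mathbb E_P[(f-1)(x-\mathbb E_Px)]$. Also $\mathbb E_P(f-1)^2=\mathbb E_Qf-1\le u/(1-u)$. Apply Cauchy–Schwarz. ∎

**Lemma 4.** *On nonnegative vectors, $\tau$ is positively homogeneous and subadditive, and $\tau(a)\le\|a\|_\infty$. If $a$ and $a+\rho$ are nonnegative and nonzero, $w=\|a\|_1$ and $u=\sum_i\rho_i$, then*
$$\tau(a+\rho)=\tau(a)+\sum_i\frac{2a_i-\tau(a)}w\,\rho_i+\frac{\|\rho-(u/w)a\|^2}{w+u}.$$

*Proof.* Homogeneity and the upper bound are immediate. Subadditivity follows from
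$$\|a+b\|_2^2\le(\|a\|_2+\|b\|_2)^2\le(\|a\|_1+\|b\|_1)(\tau(a)+\tau(b)).$$
For the identity, write $a+\rho=\frac{w+u}wa+(\rho-\frac uwa)$, expand the squared norm, and divide by $w+u$. ∎

**Lemma 5 (Awasthi, Blum and Sheffet [10]).** *Fix $\alpha,\delta>0$. There is a randomized polynomial-time algorithm with the following guarantee. On every Euclidean instance with $\mathrm{OPT}_{k-1}>(1+\alpha)\mathrm{OPT}_k$, it returns, with probability at least $2/3$, a hard $k$-clustering of cost at most $(1+\delta)\mathrm{OPT}_k$.*
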